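# ONE-BIT STEPS REPLACE MOMENTUM IN NONSMOOTH ZEROTH-ORDER POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest known zeroth-order methods for nonsmooth nonconvex objectives carry an auxiliary vector between iterations. In preference-based policy optimization, this momentum has been interpreted as a memory of past human feedback. We show that such memory is unnecessary. Consider the walk $x_{t+1}=x_t\pm sU_t$, where $U_t$ is Gaussian and the feedback determines only the sign. In every dimension, it finds a $(\delta,\epsilon)$-Goldstein stationary point with $\widetilde O(d\delta^{-1}\epsilon^{-3})$ evaluations of uniformly Lipschitz samples. This matches the best known rate of any method in high dimension, up to logarithms. The previous bound without optimizer state was $O(d^{3/2}\delta^{-1}\epsilon^{-4})$. With stochastic returns and the standard preference links, the same walk uses $\widetilde O(d^2\delta^{-3}\epsilon^{-3})$ labels. We also determine the complexity of ordinary constant-step zeroth-order SGD, which is $\Theta(d\delta^{-1}\epsilon^{-4})$ in high dimension. Momentum therefore does accelerate zeroth-order SGD, but randomly rounding each finite difference to one bit gives the same acceleration. The proof treats the estimator's own noise as thermal noise at a constant temperature, and converts slow dissipation of free energy into Goldstein stationarity.

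## 1 Introduction

A policy can be optimized from human preferences without fitting a reward model. One perturbs its parameters, asks which of two resulting trajectories is better, and turns the answers into a gradient estimate (Zhang & Ying, 2025). When the expected return is only Lipschitz, the usual target is a $(\delta,\epsilon)$-Goldstein stationary point.

Anonymous (2027) study momentum in this setting. Their method ZOPGM needs $O(d\delta^{-1}\epsilon^{-7/2})$ iterations, while their analysis without momentum gives $O(d^{3/2}\delta^{-1}\epsilon^{-4})$. They attribute the gain to the reuse of earlier preferences, and suggest that richer forms of memory could help further.

The literature on function-value feedback has the same pattern. Zeroth-order SGD has the bound $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ (Lin et al., 2022). The improvements on it maintain a recursive estimator or a clipped momentum vector (Chen et al., 2023; Kornowski & Shamir, 2024). This seems natural, since a Goldstein certificate is an average of gradients and momentum computes such an average. However, a comparison of upper bounds leaves the basic question open:

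> **Does nonsmooth zeroth-order optimization need to remember past feedback, and if it does not, what is momentum correcting?**

### 1.1 Contributions

- **Momentum rates without optimizer state.** A Gaussian walk with feedback-dependent signs attains $\widetilde O(d\delta^{-1}\epsilon^{-3})$ from function values and $\widetilde O(d^2\delta^{-3}\epsilon^{-3})$ from trajectory preferences (Theorem 3 and Corollary 4). It uses a constant step and outputs a random iterate. It needs no minibatches, resets or iterate averaging.
- **A new route to Goldstein stationarity.** The expected Goldstein residual of a random point is bounded by the gradient of a free energy plus a temperature term (Theorem 2). No smoothness constant appears in this inequality.
- **The exact order of zeroth-order SGD.** We improve its dimension dependence from $d^{3/2}$ to $d$ and prove a matching lower bound $\Omega(d\delta^{-1}\epsilon^{-4})$ for every constant stepsize (Theorem 5). The lower bound extends to ZOPGM with its momentum switched off (Corollary 6). The obstruction is noise whose magnitude depends on the iterate, which one-bit steps remove.

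**Notation.** The letters $c,C>0$ denote universal constants that may change between occurrences. Unless stated otherwise, $U$ and $\Gamma$ are standard Gaussian vectors in $\mathbb R^d$. We write $Q(R)=\mathbb P(\|U\|>R)$ and, for a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Differential entropy is denoted by $\mathrm{Ent}$, and $\widetilde O$ hides logarithms of the problem parameters. We often use $\|\mathbb E[XU]\|\le\|X\|_2$ for scalar $X$.

## 2 Preliminaries

**Preference feedback.** A parameter $x\in\mathbb R^d$ induces a trajectory law $\mathbb P_x$. Each trajectory has an unobserved return $r(\tau)\in[0,H]$. We minimize $F=-J$, where $J(x)=\mathbb E_{\tau\sim\mathbb P_x}r(\tau)$.

A label prefers $\tau^+$ to $\tau^-$ with probability $\sigma(r(\tau^+)-r(\tau^-))$, independently across repetitions. The link $\sigma:\mathbb R\to(0,1)$ is known, continuous and strictly increasing. We set $I_\sigma=[\sigma(-H),\sigma(H)]$.

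**Value feedback.** Here $F(x)=\mathbb E_\zeta F(x;\zeta)$, and every sample $F(\cdot;\zeta)$ is $G$-Lipschitz. Exact values are a special case. Two evaluations of a fresh sample give

$$D=\frac{F(x+\nu U;\zeta)-F(x-\nu U;\zeta)}{2\nu}.\tag{1}$$

**Smoothing.** For a $G$-Lipschitz $F$, let $f(x)=\mathbb EF(x+\nu U)$ and $\rho=G/\nu$. Then $\inf F\le f\le F+G\nu\sqrt d$ and $\nabla f(x)=\mathbb E\nabla F(x+\nu U)=\mathbb E[DU]$. Differentiating the Gaussian density gives

$$\nabla^2f(x)=\frac1\nu\mathbb E[\nabla F(x+\nu U)U^\top],\qquad \nabla^3f(x)[y,y]=\frac1{\nu^2}\mathbb E\big[\nabla F(x+\nu U)(\langle U,y\rangle^2-\|y\|^2)\big].$$

Consequently,

$$\|\nabla^2f\|\le\rho,\qquad|\operatorname{tr}\nabla^2f|\le\rho\sqrt d,\qquad\|\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y\|\le\frac{G\|y\|^2}{\nu^2}.\tag{2}$$

**Stationarity.** Let $\partial h$ denote the Clarke subdifferential of a Lipschitz function $h$.

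**Definition 1** (Goldstein, 1977)**.** *Put $\partial_\delta h(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial h(y)$ and $e^h_\delta(x)=\operatorname{dist}(0,\partial_\delta h(x))$. The point $x$ is $(\delta,\epsilon)$-stationary if $e_\delta^h(x)\le\epsilon$.*

Replacing $\nabla F(x+\nu U)$ by a fixed element of $\partial F(x)$ on the event $\|U\|>R$ shows that

$$\operatorname{dist}\big(\nabla f(x),\partial_{\nu R}F(x)\big)\le2G\,Q(R).\tag{3}$$

## 3 Algorithm

**Algorithm 1** One-bit zeroth-order descent (ZO-Bit)

**Require:** Initial point $x_1$, horizon $T$, radius $\nu$, step $s$

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Draw $U_t\sim\mathcal N(0,I_d)$ and collect feedback at $x_t\pm\nu U_t$.
3. &emsp;Convert the feedback to a sign $\xi_t\in\{-1,1\}$ by a rule from Theorem 1.
4. &emsp;Set $x_{t+1}\leftarrow x_t+s\,\xi_tU_t$.
5. **end for**
6. **return** $x_{\rm out}$, drawn uniformly from $x_1,\dots,x_T$.

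The baseline, ZO-SGD, uses the same output rule and the update

$$x_{t+1}=x_t-\gamma D_tU_t,\tag{4}$$

where $D_t$ is the difference (1) at $x_t$.

Both methods move along $-\nabla f(x_t)$ on average, up to a small bias. They differ in their second moments. A ZO-Bit step has second-moment matrix $s^2I_d$ at every point, whereas that of a ZO-SGD step varies with $x_t$. Under preference feedback, for example, it is larger near policies with riskier returns.

## 4 Theoretical framework and complexity

We first construct the signs and then prove convergence for any signs with the correct mean. After deriving query complexities, we show that ZO-SGD cannot attain them. Let $\mathcal F_t$ be the history before $U_t$ is drawn.

**Assumption 1.** *$F$ is $G$-Lipschitz and $F(x_1)-\inf F\le\Delta$. We write $\bar\Delta=\Delta+G\delta$.*

**Assumption 2.** *For some gain $0<\lambda\le1/G$ and bias $B\ge0$,*

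$$\big\|\mathbb E[\xi_tU_t\mid\mathcal F_t]+\lambda\nabla f(x_t)\big\|\le\lambda B\qquad\text{for all }t.$$

### 4.1 Signs from values and preferences

**Theorem 1.** *Under Assumption 1, each of the following rules satisfies Assumption 2.*

*(a) (Values.) Fix $K\ge G$ and draw $\xi_t$ with mean $-\operatorname{clip}_{[-1,1]}(D_t/K)$. Then $\lambda=1/K$ and $B=2Ge^{-K^2/(4G^2)}$.*

*(b) (Analytic inverse link.) Suppose $\nu G\le H$ and $\sigma^{-1}$ is real analytic on $I_\sigma$. There is a rule with $\lambda=\nu/H$ and $B=0$ that uses one trajectory pair. Its expected number of labels is at most a constant $C_{\sigma,H}$.*

*(c) (Lipschitz inverse link.) Suppose $\nu G\le H$ and $\sigma^{-1}$ is $L_\sigma$-Lipschitz on $I_\sigma$. One pair and $M$ labels give $\lambda=\nu/H$ and $B=L_\sigma/(4\nu\sqrt M)$.*

*(d) (A single raw label.) Suppose each policy has a deterministic return, $\sigma$ is the Bradley–Terry link, and $\nu G\le1$. Stepping toward the winner of one comparison gives $\lambda=\nu$ and $B=C\nu^2G^3$.*

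Part (b) covers the Bradley–Terry, probit and Weibull links. Part (c) uses the link assumption of Anonymous (2027). The proof is in Appendix B.

### 4.2 Convergence without momentum

At temperature $\theta$, a random point $Y$ with density $q$ has free energy $\mathbb E\phi(Y)-\theta\,\mathrm{Ent}(Y)$. The Wasserstein gradient of this functional is $\nabla\phi+\theta\nabla\log q$. This gradient can be small even when $\nabla\phi(Y)$ is large, yet it still certifies Goldstein stationarity.

**Theorem 2.** *Let $\phi$ be continuously differentiable with bounded gradient. Let $Y$ have a positive, continuously differentiable density $q$ with $\nabla q$ integrable. For all $\theta,r>0$,*

$$\mathbb E\,e^\phi_{2r}(Y)\le\mathbb E\big\|\nabla\phi(Y)+\theta\nabla\log q(Y)\big\|+\frac{\theta d}{r}.\tag{5}$$

We show that a slightly blurred copy of Algorithm 1 dissipates free energy at temperature $\theta=s/(2\lambda)$. Together with (5), this yields the main result.

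**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\delta\ge5\nu\sqrt d$. Put $\kappa=s\sqrt d/(2\lambda\nu)$. For all $d,T\ge1$ and $s>0$, Algorithm 1 satisfies*

$$\mathbb E\,e^F_\delta(x_{\rm out})\le C\left(\sqrt{\frac{\bar\Delta+\kappa\delta\log(1+T)}{s\lambda T}}+\kappa+B\right)+3G\,Q\Big(\frac{\delta}{5\nu}\Big).\tag{6}$$

The proofs are in Appendices C and D.

**Remark 1.** *A descent argument on $f$ alone balances $\|\nabla f\|^2$ against $\theta\operatorname{tr}\nabla^2f\le G\kappa$, and so reaches accuracy $\sqrt{G\kappa}$. Including entropy improves this to $\kappa$. The step can then be larger by a factor $G/\epsilon$, which is exactly the factor otherwise gained by momentum.*

### 4.3 Goldstein stationarity and total complexity

**Corollary 4.** *Let $0<\epsilon\le G$, and set*

$$R=\sqrt d+\sqrt{2\log(12G/\epsilon)},\qquad\nu=\frac{\delta}{5R},\qquad s=\frac{c\lambda\nu\epsilon}{\sqrt d}.$$

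*Under Assumptions 1 and 2 with $B\le c\epsilon$, we have $\mathbb E\,e_\delta^F(x_{\rm out})\le\epsilon$ whenever*

$$T\ge\frac{C\sqrt d}{\lambda^2\nu\epsilon^3}\big(\bar\Delta+\delta\epsilon\log(1+T)\big).\tag{7}$$

*The four rules of Theorem 1 have the following costs.*

*(a) Value feedback needs $\widetilde O\big(dG^2\bar\Delta\,\delta^{-1}\epsilon^{-3}\big)$ evaluations.*

*(b) If $\delta\le H/G$, an analytic inverse link needs $\widetilde O\big(d^2H^2\bar\Delta\,\delta^{-3}\epsilon^{-3}\big)$ trajectories, and at most $C_{\sigma,H}$ times as many labels in expectation.*

*(c) If $\delta\le H/G$, a Lipschitz inverse link needs the same number of trajectories. For fixed problem constants it needs $\widetilde O(d^3\delta^{-5}\epsilon^{-5})$ labels.*

*(d) If $\delta^2G^3\le c\,d\epsilon$, the raw-label rule needs $\widetilde O\big(d^2\bar\Delta\,\delta^{-3}\epsilon^{-3}\big)$ labels.*

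*Proof.* Gaussian concentration gives $3GQ(R)\le\epsilon/4$, and $\kappa=c\epsilon/2$. Hence (7) makes the right side of (6) at most $\epsilon$. For (a), take $K=CG\sqrt{\log(2G/\epsilon)}$. For (c), take $M=\lceil CL_\sigma^2/(\nu\epsilon)^2\rceil$. In each case, substitute $\lambda$ into (7). □

### 4.4 What momentum corrects

**Theorem 5.** *Consider ZO-SGD with value feedback under Assumption 1.*

*(a) Let $0<\epsilon\le G$, take $\nu$ and $R$ from Corollary 4, and set $\gamma=c\nu\epsilon^2/(G^3\sqrt d)$. Then $\mathbb E\,e^F_\delta(x_{\rm out})\le\epsilon$ whenever*

$$T\ge C\,\frac{\sqrt d\,R\,G^3\bar\Delta}{\delta\epsilon^4}.$$

*(b) Let $\epsilon\le cG$ and $\Delta\ge C\delta\epsilon$, and let $d$ be sufficiently large in terms of $G/\epsilon$ and $\Delta/(\delta\epsilon)$. For every $\gamma>0$, every $0<\nu\le\delta/\sqrt d$ and every*

$$T\le c\,\frac{dG^3\Delta}{\delta\epsilon^4},$$

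*some instance has $\mathbb E\,e_\delta^F(x_{\rm out})>\epsilon$. This also holds when the directions are uniform on the sphere of radius $\sqrt d$.*

For $\Delta\ge G\delta$ and large $d$, the two bounds agree up to a constant. Rounding $D_t$ to one bit therefore reduces the worst-case complexity by a factor $G/\epsilon$, up to logarithms.

The same construction applies to the estimator of Anonymous (2027). Their Algorithm 1 with $\beta=1$ is ZOPGM without momentum.

**Corollary 6.** *Run that algorithm with Bradley–Terry feedback, perturbation radius $\delta/2$, and the sample sizes in their equation (12). Let $\epsilon\le cG$ and $H\ge C\delta\epsilon$, and let $d$ be sufficiently large. For every constant stepsize $\gamma\le cH/(d\epsilon^2)$ and every $T\le c\,dG^3H\delta^{-1}\epsilon^{-4}$, some one-step policy problem with $G$-Lipschitz $J$ has $\mathbb E\,e_\delta^F(x_{\rm out})>\epsilon$. Here $c$ and $C$ may depend on the numerical multiplier in those sample sizes.*

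Their $O(d\delta^{-1}\epsilon^{-7/2})$ bound is thus a true improvement over the same estimator without momentum. Both proofs are in Appendix E.

**Remark 2.** *The hard instance is a heat engine. The noise heats $d-1$ coordinates, and they push the remaining coordinate like a piston. Started at a global minimizer, ZO-SGD repeatedly climbs a hill and slides down a nonstationary slope. An engine needs two temperatures, and ZO-Bit has only one.*

## 5 Comparisons

Table 1: Costs of $(\delta,\epsilon)$-stationarity for fixed problem constants. A dagger marks an analyticity assumption on the inverse link.

| Method | Optimizer state | Function values | Preference labels |
|---|---|---|---|
| Lin et al. (2022) | none | $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ | – |
| Chen et al. (2023) | recursive estimator | $O(d^{3/2}\delta^{-1}\epsilon^{-3})$ | – |
| Kornowski & Shamir (2024) | clipped momentum | $O(d\delta^{-1}\epsilon^{-3})$ | – |
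| Chayti et al. (2026), deterministic returns | clipped momentum | – | $O(d^2\delta^{-3}\epsilon^{-3})^\dagger$ |
| Anonymous (2027) | momentum | – | $O(d^3\delta^{-5}\epsilon^{-11/2})$ |
| ZO-SGD (Theorem 5, large $d$) | none | $\Theta(d\delta^{-1}\epsilon^{-4})$ | – |
| ZO-Bit (Corollary 4) | none | $\widetilde O(d\delta^{-1}\epsilon^{-3})$ | $\widetilde O(d^2\delta^{-3}\epsilon^{-3})^\dagger$, otherwise $\widetilde O(d^3\delta^{-5}\epsilon^{-5})$ |

Xia & Yuan (2026) prove that the rate of Kornowski & Shamir (2024) is minimax optimal in high dimension when $C\delta\epsilon\le\Delta\le G^2\delta/\epsilon$. Both works bound the Lipschitz constants of the samples in mean square. Our value-feedback results require a uniform bound.

Two further qualifications apply. First, Theorem 5(b) concerns constant stepsizes and a uniformly random output, and its instance may depend on $(\gamma,\nu,T)$. Second, under preference feedback ZO-Bit updates after every pair. It therefore uses more sequential rounds than ZOPGM, although it uses fewer trajectories and labels.

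## 6 Conclusion

The best known rates for nonsmooth zeroth-order optimization can be reached, up to logarithms, with no memory of past feedback beyond the iterate itself. Ordinary ZO-SGD is slower by a factor of order $1/\epsilon$ because its noise level varies with position. Momentum is one remedy, and fixing the noise level by one-bit steps is another. It remains open whether a stateless method can attain the same rate when the sample Lipschitz constants have only a second moment.

## A Related Work

**One-bit updates.** The update itself is not new. Comparison-driven steps along random directions appear in Yue & Joachims (2009), Saha et al. (2021) and Zhang & Ying (2025b), under convexity or smoothness. Randomized rounding is standard in gradient compression (Alistarh et al., 2017), where its added variance is a cost. Our contribution is the nonsmooth analysis, in which rounding improves the rate.

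**Nonsmooth rates.** Kornowski & Shamir (2024) and Chayti et al. (2026) build on the online-to-nonconvex conversion of Cutkosky et al. (2023). Chayti et al. also invert analytic links without bias, using a random number of labels. Drori & Shamir (2020) prove lower bounds specific to SGD on smooth objectives. Transport driven by state-dependent noise is classical in physics (Büttiker, 1987; Landauer, 1988), and it suggested our hard instance.

**Langevin methods.** The free-energy viewpoint is due to Jordan et al. (1998). We adapt the interpolation method of Vempala & Wibisono (2019) and its nonconvex use by Balasubramanian et al. (2022). The stochastic-gradient bound in the latter work injects Gaussian noise and treats the estimator's variance as an error. In our setting that variance is the only source of diffusion, so a different one-step analysis is needed.

The integration by parts in (15) is standard in this literature; Chewi et al. (2023) relate Fisher information to small gradients of smooth potentials. The vector field in Appendix C is a pseudo-gradient in the spirit of Chang (1981). Zhang et al. (2017) use fields of bounded divergence to control Langevin hitting times. Our use of a Moreau envelope as a potential follows Davis & Drusvyatskiy (2019).

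## B Proof of Theorem 1

*Proof.* (a) For fixed $\zeta$, the difference $D$ is an odd, $G$-Lipschitz function of $U$. Hence $\mathbb P(|D|>a)\le2e^{-a^2/(2G^2)}$. For every $K\ge0$,

$$\mathbb E(|D|-K)_+^2=\int_0^\infty2a\,\mathbb P(|D|>K+a)\,da\le4G^2e^{-K^2/(2G^2)}.\tag{8}$$

Since $\mathbb E[DU]=\nabla f(x)$, we obtain $\|K\mathbb E[\xi U]+\nabla f(x)\|\le\|(|D|-K)_+\|_2\le B$.

(b) We use Theorem 2 and Proposition 21 of Nacu & Peres (2005). They state that if $\psi:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then a $\psi(p)$-coin can be simulated exactly from $p$-coins. The number of tosses has exponential tails, uniformly over $p\in I$.

Draw $\tau^\pm\sim\mathbb P_{x\pm\nu U}$. Apply this result to their labels with $\psi(p)=\frac12+\frac{\sigma^{-1}(p)}{4H}$, and let $\xi=1$ on heads and $\xi=-1$ on tails. Then

$$\mathbb E[\xi\mid U]=\frac{J(x+\nu U)-J(x-\nu U)}{2H},\qquad\mathbb E[\xi U]=-\frac\nu H\nabla f(x).$$

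(c) Let $\widehat p$ be the empirical frequency of the $M$ labels. Draw $\xi$ with mean $\sigma^{-1}(\operatorname{clip}_{I_\sigma}\widehat p)/(2H)$. Since $\mathbb E|\widehat p-p|\le1/(2\sqrt M)$, the conditional mean of $\xi$ differs from that in (b) by at most $L_\sigma/(4H\sqrt M)=\lambda B$.

(d) Let $D$ be the difference (1) formed from exact values. Then $\mathbb E[\xi\mid U]=-\tanh(\nu D)$. The claim follows from $|\tanh a-a|\le|a|^3/3$ and $\|D^3\|_2\le CG^3$. □

## C Proof of Theorem 2

*Proof.* Let $p(x)$ be the point of least norm in $\partial_r\phi(x)$. It is continuous in $x$, because this compact convex set varies continuously in Hausdorff distance. Set $w(x)=p(x)/\|p(x)\|$, with $w(x)=0$ when $p(x)=0$. If $\|y-x\|\le r$, then

$$\langle\nabla\phi(y),w(x)\rangle\ge\|p(x)\|\ge e^\phi_{2r}(y).$$

The first inequality is the optimality condition for $p(x)$. The second holds because $\partial_r\phi(x)\subseteq\partial_{2r}\phi(y)$.

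Let $\bar w$ and $\bar q$ be the averages of $w$ and $q$ over balls of radius $r$. Put $v=\nabla\phi+\theta\nabla\log q$. Averaging the last display over $x$ gives

$$\begin{aligned}\mathbb E\,e^\phi_{2r}(Y)&\le\mathbb E\langle\nabla\phi(Y),\bar w(Y)\rangle=\mathbb E\langle v(Y),\bar w(Y)\rangle-\theta\int\langle\nabla q,\bar w\rangle\\&=\mathbb E\langle v(Y),\bar w(Y)\rangle-\theta\int\langle\nabla\bar q,w\rangle\le\mathbb E\|v(Y)\|+\theta\int\|\nabla\bar q\|.\end{aligned}$$

The second equality is Fubini's theorem. The last inequality uses $\|w\|\le1$ and $\|\bar w\|\le1$.

By the divergence theorem, $\nabla\bar q(x)=\frac dr\mathbb E[q(x+rV)V]$, where $V$ is uniform on the unit sphere. Hence $\int\|\nabla\bar q\|\le d/r$. □

## D Proof of the main convergence theorem

### D.1 A signed Gaussian seen through noise

A sign can change only the odd part of the Gaussian density. After blurring, the leading distortion beyond the mean is therefore of Hermite degree three. The next lemma quantifies this without any dependence on $d$.

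**Lemma 7.** *Let $\xi\in\{-1,1\}$ be jointly distributed with $U$ in any way. Put $Z=\xi U$ and $m=\mathbb EZ$, and let $\Gamma$ be independent of $(\xi,U)$. For $0<\alpha\le1/\sqrt2$ and $\alpha'=\sqrt{1-\alpha^2}$, define*

$$W=\alpha Z+\alpha'\Gamma,\qquad A=Z-\frac{\alpha}{\alpha'}\Gamma,\qquad b=\mathbb E[A\mid W].$$

*Then $\|W\|$ has the law of $\|U\|$, and*

$$\|b\|_2\le2,\qquad\mathbb E\|b-m\|^2\le C\big(\alpha^4+\alpha^2\|m\|^2\big).$$

*Proof.* Relative to the standard Gaussian law, $Z$ has density $1+h$, where

$$h(z)=\tfrac12\big(\mathbb E[\xi\mid U=z]-\mathbb E[\xi\mid U=-z]\big).$$

The function $h$ is odd and $|h|\le1$. In particular, $\|m\|\le1$.

Let $\mathbb E_0$ refer to the law under which $Z$ and $\Gamma$ are independent standard Gaussians. Under this law, $W$ and $V=\alpha'A$ are independent standard Gaussians, and $Z=\alpha W+\alpha'V$. Define

$$k(w)=\mathbb E_0\,h(\alpha w+\alpha'V).$$

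The true density of $W$ relative to the Gaussian law is $1+k>0$. Since $k$ is odd, $\|W\|$ has the law of $\|U\|$.

Differentiating the Gaussian density and applying Bayes' formula give

$$\nabla k=\frac{\alpha}{\alpha'}\mathbb E_0[Vh(Z)\mid W],\qquad(1+k)\,b=\frac1{\alpha'}\mathbb E_0[V(1+h(Z))\mid W]=\frac{\nabla k}{\alpha}.$$

The first formula implies $\|\nabla k\|\le\sqrt2\alpha$. The second, with $(1+h)^2\le2(1+h)$, implies $(1+k)\|b\|^2\le4$. Therefore $\mathbb E\|b\|^2\le4$.

Expand $h=\sum_{j\text{ odd}}h_j$ by Hermite degree. Then $h_1(z)=\langle m,z\rangle$ and $k=\sum_j\alpha^jh_j$, so

$$\mathbb E_0k^2\le\alpha^2,\qquad\mathbb E_0\Big\|\frac{\nabla k}\alpha-m\Big\|^2=\sum_{j\ge3}j\alpha^{2j-2}\,\mathbb E_0h_j^2\le3\alpha^4.$$

We now bound $\mathbb E\|b-m\|^2=\mathbb E_0[(1+k)\|b-m\|^2]$. On $\{k\ge-\frac12\}$, the integrand satisfies

$$\frac{\|\nabla k/\alpha-m-km\|^2}{1+k}\le4\Big\|\frac{\nabla k}{\alpha}-m\Big\|^2+4k^2\|m\|^2.$$

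On $\{k<-\frac12\}$, it is at most $9$. Since $k$ is centered and $\sqrt2\alpha$-Lipschitz, this event has Gaussian measure at most $e^{-1/(16\alpha^2)}\le C\alpha^4$. Adding the two contributions proves the lemma. □

### D.2 Proof of Theorem 3

*Proof.* Since $e^F_\delta\le G$, we may assume $\kappa\le G/64$. Define

$$\gamma=s\lambda,\qquad\theta=\frac s{2\lambda},\qquad\eta=\frac{\lambda\nu}{8\sqrt d},\qquad\omega^2=\eta\theta.$$

Then $s^2=2\gamma\theta$ and $\kappa=\theta\sqrt d/\nu$. From $\lambda G\le1$ we obtain

$$\frac{s^2}{\omega^2}=\frac{2\gamma}{\eta}=32\lambda\kappa\le\frac12,\qquad\rho\eta\le\frac18,\qquad\rho s\le2\kappa,\qquad\frac{Gd\,\omega^2}{\nu^2}\le\frac\kappa8.\tag{9}$$

Let $\phi(y)=\min_x\{f(x)+\|x-y\|^2/(2\eta)\}$. Because $\rho\eta<1$, the minimizer $y^*$ is unique and $\phi$ is continuously differentiable. Moreover,

$$\inf F\le\phi\le f,\qquad\nabla\phi(y)=\nabla f(y^*),\qquad y^*=y-\eta\nabla\phi(y).\tag{10}$$

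We track the free energy $\Phi(Y)=\mathbb E\phi(Y)-\theta\,\mathrm{Ent}(Y)$ of the blurred iterates $x_t+\omega\Gamma$. Here $\Gamma$ is independent of the run and is used only in the analysis.

**Interpolation.** Fix $t$, and put $Z=\xi_tU_t$ and $m=\mathbb E[Z\mid\mathcal F_t]$. For $u\in[0,1]$, define

$$Y=Y_{t,u}=x_t+usZ+\omega_u\Gamma,\qquad\omega_u^2=\omega^2+s^2u(1-u),\qquad\varsigma_u^2=\omega^2+s^2u.$$

This path joins $x_t+\omega\Gamma$ to $x_{t+1}+\omega\Gamma$.

For $u>0$, apply Lemma 7 conditionally on $\mathcal F_t$ with $\alpha=us/\varsigma_u\le s/\omega$. In its notation,

$$Y=x_t+\varsigma_uW,\qquad A=Z-\frac{us}{\omega_u}\Gamma,\qquad b=\mathbb E[A\mid\mathcal F_t,W].$$

Direct calculation gives

$$\partial_uY=sA+\frac{s^2}{2\omega_u}\Gamma,\qquad x_t=Y-usA-\frac{\varsigma_u^2}{\omega_u}\Gamma.\tag{11}$$

Let $q$ be the density of $Y$. Put $S=\nabla\log q(Y)$ and $v=\nabla\phi(Y)+\theta S$. Since $q$ is a Gaussian convolution, it is smooth and positive, and $\mathbb E[\Gamma\mid Y]=-\omega_uS$. In particular, $\mathbb E\|S\|^2\le d/\omega^2$. Conditioning the first identity of (11) on $Y$ gives

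$$\mathbb E[\partial_uY\mid Y]=s\,\mathbb E[b\mid Y]-\gamma\theta S=\gamma(-v+E_1+E_2),$$

where

$$E_1=\nabla\phi(Y)-\mathbb E[\nabla f(x_t)\mid Y],\qquad E_2=\mathbb E\Big[\frac b\lambda+\nabla f(x_t)\,\Big|\,Y\Big].$$

The densities solve the continuity equation with this velocity field. The field is square integrable, and the second moments and Fisher informations are bounded in $u$. The chain rule for entropy (Ambrosio et al., 2008, Chapter 10) therefore gives $\partial_u\mathrm{Ent}(Y)=-\mathbb E\langle S,\partial_uY\rangle$. Hence

$$\partial_u\Phi(Y)=\gamma\,\mathbb E\langle v,-v+E_1+E_2\rangle.\tag{12}$$

**The error from blurring.** Let $\widehat x=\mathbb E[x_t\mid Y]$. Condition the second identity of (11) on $Y$, and use (10) and $\varsigma_u^2=(\eta+2u\gamma)\theta$. This gives

$$\widehat x-Y^*=(\eta+2u\gamma)v-2u\gamma\nabla\phi(Y)-us\,\mathbb E[b\mid Y].$$

Since $2\gamma\le\eta$, $\gamma G\le s$ and $\|b\|_2\le2$,

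$$\|\nabla f(\widehat x)-\nabla\phi(Y)\|_2\le\rho\big(2\eta\|v\|_2+4s\big)\le\tfrac14\|v\|_2+8\kappa.$$

Next expand $\nabla f$ around $\widehat x$. The linear term has conditional mean zero, so

$$\big\|\mathbb E[\nabla f(x_t)\mid Y]-\nabla f(\widehat x)\big\|\le\frac G{\nu^2}\mathbb E[\|x_t-\widehat x\|^2\mid Y]\le\frac G{\nu^2}\mathbb E[\|x_t-Y\|^2\mid Y].$$

The first inequality is (2). The second holds because the conditional mean minimizes squared error. By Lemma 7, $\varsigma_u^2\le\frac32\omega^2$ and (9),

$$\frac G{\nu^2}\big\|\,\|x_t-Y\|^2\big\|_2=\frac{G\varsigma_u^2\sqrt{d(d+2)}}{\nu^2}\le\kappa.\tag{13}$$

Combining these estimates yields

$$\|E_1\|_2\le\tfrac14\|v\|_2+9\kappa.\tag{14}$$

**The error from non-Gaussian steps.** By (9) and (10), $\|\nabla\phi-\nabla f\|\le\frac18\|\nabla\phi\|\le\frac17\|\nabla f\|$ pointwise. Therefore

$$\begin{aligned}\tfrac67\,\mathbb E\|\nabla f(Y)\|^2&\le\mathbb E\langle\nabla f(Y),v-\theta S\rangle\\&=\mathbb E\langle\nabla f(Y),v\rangle+\theta\,\mathbb E\operatorname{tr}\nabla^2f(Y)\le G(\|v\|_2+\kappa).\end{aligned}\tag{15}$$

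The equality is integration by parts, and the last inequality uses (2).

Also, $\mathbb E\|\nabla f(x_t)-\nabla f(Y)\|^2\le\rho^2\,\mathbb E\|x_t-Y\|^2\le G\kappa$ by (13). Thus $\mathbb E\|\nabla f(x_t)\|^2\le5G(\|v\|_2+\kappa)$, and

$$\begin{aligned}\|E_2\|_2&\le B+\frac{\|b-m\|_2}{\lambda}\\&\le B+C\kappa+C\sqrt{\lambda\kappa}\,\big(\|\nabla f(x_t)\|_2+B\big)\\&\le C(\kappa+B)+C\sqrt{\kappa\|v\|_2}\;\le\;\tfrac14\|v\|_2+C(\kappa+B).\end{aligned}\tag{16}$$

The first inequality is Assumption 2. The second is Lemma 7 with $\alpha^2\le32\lambda\kappa$ and $\|m\|\le\lambda(\|\nabla f(x_t)\|+B)$. The third uses $\lambda G\le1$, and the fourth is Young's inequality.

**Summation.** Substituting (14) and (16) into (12) gives

$$\partial_u\Phi(Y_{t,u})\le-\frac\gamma4\|v_{t,u}\|_2^2+C\gamma(\kappa+B)^2.$$

By (13), $\omega\le\varsigma_u\le\nu$. The total decrease of $\mathbb E\phi$ is therefore at most $\Delta+2G\nu\sqrt d\le\bar\Delta$.

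We have $\mathbb E\|x_{T+1}-x_1\|^2\le T^2s^2d$, and Gaussians maximize entropy for a given second moment. The total increase of entropy is therefore at most $\frac d2\log(1+T^2s^2/\omega^2)\le d\log(1+T)$.

Since $\theta d=\kappa\nu\sqrt d\le\kappa\delta/5$, integrating in $u$ and summing over $t$ gives

$$\frac1T\sum_{t=1}^T\int_0^1\|v_{t,u}\|_2^2\,du\le\frac{4\big(\bar\Delta+\kappa\delta\log(1+T)\big)}{\gamma T}+C(\kappa+B)^2.\tag{17}$$

**Transfer to the original objective.** Put $R=\delta/(5\nu)$. Outside an event of probability $Q(R)$, we have $\|Y-x_t\|\le\varsigma_uR\le\delta/5$. Suppose this holds and $\|y-Y\|\le\delta/2$. Since $\|y^*-y\|\le\eta G\le\delta/40$, we get $\partial_{\delta/5}F(y^*)\subseteq\partial_\delta F(x_t)$.

By (3) and (10), $\nabla\phi(y)$ is then within $2GQ(R)$ of the convex set $\partial_\delta F(x_t)$. The same holds for every element of $\partial_{\delta/2}\phi(Y)$. Hence

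$$\mathbb E\,e^F_\delta(x_t)\le\mathbb E\,e^\phi_{\delta/2}(Y_{t,u})+3GQ(R)\le\|v_{t,u}\|_2+\kappa+3GQ(R).$$

The second inequality is Theorem 2 with $r=\delta/4$. Averaging over $t$ and $u$, and applying Cauchy–Schwarz and (17), proves (6). □

## E The complexity of ZO-SGD

### E.1 Proof of Theorem 5(a)

*Proof.* Fix $x$ and let $\psi(a)=f(x+aU)$. With an independent standard Gaussian $V$,

$$\psi''(a)=\nu^{-1}\,\mathbb E_V\big[\langle\nabla F(x+aU+\nu V),U\rangle\langle U,V\rangle\big].$$

Put $r^2=a^2+\nu^2$. The vectors $W=(aU+\nu V)/r$ and $W'=(\nu U-aV)/r$ are independent standard Gaussians, and $U=(aW+\nu W')/r$. The gradient above depends only on $W$. The first inner product therefore has $L^4$ norm at most $CG(1+|a|\sqrt d/\nu)$. The second has $L^4$ norm at most $C\sqrt d$. Thus

$$\|\psi''(a)\|_2\le\frac{CG\sqrt d}{\nu}\Big(1+\frac{|a|\sqrt d}\nu\Big).$$

It follows that

$$\mathbb Ef(x-\gamma DU)-f(x)+\gamma\|\nabla f(x)\|^2\le\int_{\mathbb R}\big\|(\gamma|D|-|a|)_+\big\|_2\,\|\psi''(a)\|_2\,da\le\frac{C\gamma^2G^3\sqrt d}{\nu}.$$

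The first inequality is Taylor's formula with Cauchy–Schwarz. The second uses (8) with $K=|a|/\gamma$, together with $\gamma G\sqrt d\le\nu$.

Summing over iterations gives $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\bar\Delta/(\gamma T)+Cc\epsilon^2\le\epsilon^2/4$. The conclusion follows from (3). □

### E.2 Proof of Theorem 5(b)

*Proof.* By translating the instance, we may place $x_1$ anywhere. Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and $U=(U_0,U')$. Let $C_1=2\cdot10^6$; we do not optimize constants. The first two cases use exact values.

**Case 1: $T\gamma\le\Delta/(96\epsilon^2)$.** Take $F(x)=\operatorname{clip}_{[-\Delta,\Delta]}(4\epsilon z)$ and $x_1=0$. Since $\|D_t\|_2\le6\epsilon$, we have $\mathbb E|z_t|\le6\epsilon\gamma T\le\Delta/(16\epsilon)$. With probability at least $\frac12$, therefore, $|z_t|\le\Delta/(8\epsilon)$. On this event $e_\delta^F(x_t)=4\epsilon$.

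**Case 2: $T\le C_1d$.** Take $F(x)=4\epsilon\|x\|$ and $\|x_1\|=\Delta/(4\epsilon)$. Let $\vartheta_t$ be the angle between $x_t$ and $U_t$. Any step along $U_t$ satisfies $\|x_{t+1}\|^2\ge\|x_t\|^2\sin^2\vartheta_t$.

Moreover, $-\log\sin^2\vartheta_t\le\cot^2\vartheta_t$, and $\mathbb E\cot^2\vartheta_t=1/(d-3)\le2/d$. By Markov's inequality, with probability at least $\frac12$ every iterate satisfies $\|x_t\|\ge e^{-2C_1}\|x_1\|\ge2\delta$. On this event $e^F_\delta(x_t)\ge3\epsilon$.

**Case 3: neither condition holds.** Put

$$g=200\epsilon,\qquad\Lambda=G/g,\qquad\ell=\max\{C_2\delta/\Lambda,\;800g\gamma d\},\qquad k=g\gamma d/\ell,$$

where the universal constant $C_2$ is fixed below.

The assumed bound on $T$ and the failure of Case 1 give $\gamma d>\delta\epsilon^2/(96cG^3)$. For small enough $c$, we therefore have $\Lambda\ge C_2$ and $k\ge C_2^2/\Lambda^2$. The failure of both cases, with $\Delta\ge C\delta\epsilon$, also gives

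$$T\gamma g\ge256\pi(800g\gamma d+2\delta)\ge256\pi(\ell+\delta).$$

Now measure lengths in units of $\ell$ and function values in units of $g\ell$. We keep the symbols $\delta,\nu,\gamma$ for the rescaled parameters. The allowed Lipschitz constant becomes $\Lambda$, the target accuracy becomes $1/200$, and

$$\gamma=\frac kd,\qquad\frac{C_2^2}{\Lambda^2}\le k\le\frac1{800},\qquad\nu\sqrt d\le\delta\le\frac\Lambda{C_2},\qquad T\gamma\ge256\pi(1+\delta).\tag{18}$$

The rescaled horizon $T\gamma\le T/d$ is bounded in terms of the two ratios in the theorem. Below, $o(1)$ refers to $d\to\infty$ with those ratios fixed, uniformly in all other parameters.

*The instance.* Let $P=4\pi\lceil\delta\rceil$. Define a $P$-periodic function $a$ by $a(z)=\frac12(1-\cos z)$ on $[0,P/2]$ and $a(z)=0$ on $[P/2,P]$. Set

$$w^*(z)=2-\sin z,\qquad\Theta=4(1+a)w^*,\qquad V(z)=-\int_0^z\Big(a'w^*+\frac18\Big).$$

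Since $\int_0^Pa'w^*=-P/8$, the function $V$ is periodic.

Fix a smooth nondecreasing $\chi$ with $\chi(w)=w$ on $[-1,8]$ and $\chi'=0$ outside $[-2,9]$. Define

$$\Psi(z,w)=(1+a(z))\chi(w)+V(z),\qquad F(z,y)=\Psi\big(z,\|y\|^2-\nu^2(d-1)\big).$$

For $\zeta$ uniform on $[0,2\pi]$, the samples are

$$F(x;\zeta)=F(x)+\nu A(z)\sin\Big(\frac z\nu+\zeta\Big),\qquad A(z)^2=\frac{2\Theta(z)}{k\,\mathbb E\sin^2U_0}.$$

Their mean is $F$. Wherever $\chi'\ne0$, we have $\|y\|\le\delta+3$. For large $d$, every sample therefore has Lipschitz constant at most

$$C(1+\delta+k^{-1/2})\le3C\Lambda/C_2.$$

Choose $C_2$ so that this is at most $\Lambda$.

Since $F$ is periodic in $z$ and nondecreasing in $\|y\|$, it has a global minimizer with $y=0$. Take this point as $x_1$, so that the initial gap is zero.

*The limiting dynamics.* Let $w=\|y\|^2\le7$. The two queries evaluate $\Psi$ at

$$\Big(z,\;w+\nu^2\big(\|U'\|^2-(d-1)\big)\Big)\pm\nu\big(U_0,\,2\langle y,U'\rangle\big).$$

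The gradient of $\Psi$ is Lipschitz, and (18) gives $\nu\to0$ and $\nu^2\sqrt d\to0$. Hence, in every $L^p$ with $p<\infty$,

$$D=\partial_z\Psi(z,w)\,U_0+2(1+a)\langle y,U'\rangle+\mathcal N+o(1).\tag{19}$$

Here $\mathcal N=A(z)\cos(z/\nu+\zeta)\sin U_0$. We use only three properties of $\mathcal N$. It is centered given $U$, its moments are bounded uniformly in $d$, and $k\,\mathbb E\mathcal N^2=\Theta(z)+o(1)$.

One step changes $(z,w)$ by exactly

$$\gamma\Big(-DU_0,\;\;-2D\langle y,U'\rangle+kD^2\,\frac{\|U'\|^2}{d}\Big).$$

For both laws of $U$, we have $\mathbb EUU^\top=I_d$ and $\|U'\|^2/d\to1$ in each $L^p$. The vector in parentheses thus has bounded second moment. By (19), its mean equals, up to $o(1)$, the right side of

$$\dot z=\frac18-a'(z)\varrho,\qquad\dot w=-4(1+a)\varrho+k\big(\dot z^2+4(1+a)^2w\big),\qquad\varrho:=w-w^*(z).\tag{20}$$

*The engine keeps turning.* Start (20) at $(z_1,0)$, where $|\varrho|\le3$. The solution keeps $w\ge0$, because $\dot w>0$ at $w=0$.

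While $|\varrho|\le3$, we have $w\le6$ and $|\dot z|\le\frac18+\frac12|\varrho|$. The term containing $k$ is then at most $99/800<\frac18$. Since $\dot\varrho=\dot w+\dot z\cos z$, almost everywhere

$$\frac{d}{dt}|\varrho|\le-3|\varrho|+\frac14.$$

Thus $|\varrho|\le3$ at all times, and $|\varrho|\le\frac1{12}+3e^{-6}<\frac18$ after time $2$. From then on, $\frac1{16}\le\dot z\le\frac3{16}$.

Let $I=[5P/8,7P/8]+P\mathbb Z$. After time $2$, each period takes time at most $16P$, of which at least $4P/3$ is spent in $I$. By (18), $T\gamma\ge64P$, so at least $T\gamma/(32P)$ periods are completed. The solution therefore spends at least a fraction $1/24$ of $[0,T\gamma]$ in $I$.

*Return to the algorithm.* We use the standard fluid-limit argument (Darling & Norris, 2008). Stop the iteration when $w_t$ first exceeds $7$. The martingale part of $(z_t,w_t)$ has second moment $O(T\gamma^2)=o(1)$. By Doob's inequality, its maximum tends to zero in probability. The accumulated drift error is $T\gamma\cdot o(1)=o(1)$.

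The vector field in (20) is bounded and Lipschitz on $\mathbb R\times[0,7]$, and $T\gamma$ is bounded. By Gronwall's inequality, the stopped iterates stay uniformly within $o(1)$ of the solution at times $(t-1)\gamma$, with probability $1-o(1)$. Since the solution has $w\le6$, stopping does not occur on this event.

Finally, $\partial_zF=-\frac18$ for all $y$ whenever $z\in[P/2,P]+P\mathbb Z$. The set $I$ lies at distance $P/8>\delta+\frac12$ from the complement of this region. So $e^F_\delta\ge\frac18$ whenever $z$ is within $\frac12$ of $I$. For large $d$,

$$\mathbb E\,e_\delta^F(x_{\rm out})\ge\frac1{24}\cdot\frac18-o(1)>\frac1{200}.\qquad\square$$

### E.3 Proof of Corollary 6

*Proof.* In our normalization, the algorithm is (4) with $U$ uniform on the sphere of radius $\sqrt d$, with $\nu=\delta/(2\sqrt d)$, and with

$$D=-\frac1{2\nu N}\sum_{n=1}^N\sigma^{-1}(\operatorname{clip}_{I_\sigma}\widehat p_n),\qquad N=\Big\lceil\frac{C_0H^2}{\nu^2G^2}\Big\rceil,\qquad M=\Big\lceil\frac{C_0L_\sigma^2}{\nu^2\epsilon^2}\Big\rceil.$$

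Here $\widehat p_n$ is the frequency among $M$ labels of the $n$th pair, and $C_0$ is the numerical multiplier.

Let the policy with parameter $x$ play the action $x$. The environment then moves to a uniformly random terminal state $\zeta\in\{-1,1\}$. The return is

$$\frac H2-F(x)+\zeta\,\Sigma(x),\qquad\text{where }|F|\le\frac H8\text{ and }0\le\Sigma\le\frac H8.$$

Up to an additive constant, $-J=F$.

Return differences lie in $[-H/2,H/2]$, away from the clipping thresholds. By Taylor's formula and Hoeffding's inequality, each inverted frequency has bias $O(1/M)$ and $L^p$ error $O(M^{-1/2})$. By the Marcinkiewicz–Zygmund inequality, the labels contribute

$$O\big(\nu^{-1}(M^{-1}+(NM)^{-1/2})\big)=o(1)$$

to $D$ in each $L^p$, as $d\to\infty$. Hence $D$ equals the central difference of $F$, plus $o(1)$, plus

$$\mathcal N=-\frac1{2\nu N}\sum_{n=1}^N\big(\zeta_n^+\Sigma(x+\nu U)-\zeta_n^-\Sigma(x-\nu U)\big).$$

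Follow Appendix E.2 with $\Delta=H/8$. In Case 1, take $\Sigma=0$. The bound $\|D\|_2\le6\epsilon$ still holds for large $d$.

Outside Case 1, the restriction on $\gamma$ forces $T>C_1d$, so Case 3 applies. Use its objective $F$, and in the original units set

$$\Sigma(x)^2=\frac{2\nu^2Ng^2\,\Theta(z/\ell)}{k}.$$

Then $|F|\le Cg(\ell+\delta)\le C(g^2\gamma d+g\delta)\le H/8$. Also $\Sigma^2\le96C_0H^2/C_2^2\le(H/8)^2$ once $C_2$ is large enough.

After rescaling, $\mathcal N$ is centered given $U$ and satisfies $k\,\mathbb E\mathcal N^2=\Theta+o(1)$. Its moments are bounded by Khintchine's inequality. These are the three properties used after (19), so the rest of that proof applies unchanged. □
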